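# Inverse Covariance Estimation with Weighted Riccati Penalties: Exact Rank and Sharp Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The Riccati estimator of Honorio and Jaakkola turns $T$ samples of $N$ variables into a precision matrix that is a multiple of the identity plus a matrix of rank $T$. They asked when low rank survives if the penalty $\|\Omega\|_F^2$ is replaced by $\|A\Omega\|_F^2$. We answer this question for invertible $A$. The data-dependent part of the solution has rank exactly equal to the dimension of a Krylov space, so a single sample can produce rank $N$. For relative accuracy $\varepsilon$ and condition number $\kappa$, the rank that is necessary and sufficient in the worst case is
$$(1+o(1))\,\frac{\mu(\kappa)}{\pi^2}\,T\log\frac1\varepsilon ,$$
where $\mu(\kappa)\approx\log4\kappa$ is the Grötzsch modulus. This holds as $\varepsilon\to0$, uniformly in $T$ and $\kappa\ge2$. The lower bound persists if any matrix with $\varepsilon^{-o(1)}$ entries per row may be added for free. For fixed $\kappa$, it is already attained by white noise. Finally, we show that for diagonal $A$ the problem can still be solved in time and space linear in $N$.

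## 1 Introduction

When the number of variables $N$ is in the millions, a precision matrix is useful only if it has a compact representation. Honorio and Jaakkola (2013) showed that a squared Frobenius penalty gives one: the estimate is a multiple of the identity plus a matrix whose rank is at most the number of samples $T$. Their procedures for likelihoods, conditioning and variable screening all rely on this form.

That penalty treats all variables alike. In their concluding remarks, they proposed the penalty $\|A\Omega\|_F^2$, which for diagonal $A$ gives each variable its own weight. They asked under which conditions the solution remains low-rank, and they also suggested combining low rank with sparseness. Here we determine how far the low-rank form extends, and we limit how much a sparse term can help.

The paper has five contributions. First, we find the exact rank for every invertible $A$ and every dataset. Second, we show that the eigenvalues interlace as they would under an update of rank $T$, even when the update has full rank. Third, we prove a lower bound on the rank of every sparse plus low-rank approximation, and an upper bound with the same leading constant. Fourth, we give an algorithm that is linear in $N$. Fifth, we show that the logarithmic dependence on accuracy is special to this family, since bounded entrywise weights require rank $\Theta(T/\varepsilon^2)$.

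## 2 Background

Table 1 lists the notation. Logarithms are natural, and implied constants are absolute unless stated otherwise.

Table 1: Notation.

| Notation | Description |
|---|---|
| $M\succeq0$, $M\succ0$ | symmetric positive semidefinite, positive definite |
| $\Vert M\Vert_2$, $\Vert M\Vert_F$ | spectral norm, Frobenius norm |
| $\langle M,M'\rangle$, $M\circ M'$ | trace inner product, entrywise product |
| $M+z$ | $M+zI$, for a scalar $z$ |
| $X\in\mathbb R^{N\times T}$ | data matrix, with the mean known to be zero |
| $S=XX^\top/T$ | sample covariance matrix |

The *Riccati-regularized problem* maximizes $\log\det\Theta-\langle S,\Theta\rangle-\frac\rho2\|\Theta\|_F^2$ over $\Theta\succ0$. It has a closed form solution (Witten & Tibshirani, 2009; van Wieringen & Peeters, 2016), which differs from $\rho^{-1/2}I$ by rank at most $T$ and is computable in $O(NT^2)$ time (Honorio & Jaakkola, 2013).

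The closest later work is (Honnorat & Davatzikos, 2017). It treats the two-sided penalty $\|V\Theta V^\top\|_F^2$, which reduces to the Riccati problem by a change of variables, and it leaves asymmetric penalties open. Iterative methods are available for entrywise quadratic weights (van Wieringen, 2019) and for $\ell_1$ penalties on $A\Theta B$ (Molstad & Rothman, 2018).

Upper bounds on singular values are known for Sylvester equations with a low-rank right-hand side (Penzl, 2000; Beckermann & Townsend, 2017). Related results cover low-rank updates of matrix functions (Beckermann et al., 2021), including the square root (Shmueli et al., 2022). They do not directly apply here. Our estimated covariance is the square root of an update of $A^2$ that is defined implicitly, can have full rank, and can be arbitrarily large.

We use two classical tools from that literature.

**Fact 1** (Zolotarev). *For $\kappa>1$, let $\mu(\kappa)=\frac\pi2\mathsf K(\sqrt{1-\kappa^{-2}})/\mathsf K(1/\kappa)$, where $\mathsf K$ is the complete elliptic integral of the first kind. For each $k\ge0$ there is a function*
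$$r(z)=\prod_{j=1}^k\frac{z-p_j}{z+p_j},\qquad p_j>0,$$
*for which $\eta=\max_{[1,\kappa]}|r|$ satisfies*
$$e^{-\pi^2k/\mu(\kappa)}\le\eta^2\le4e^{-\pi^2k/\mu(\kappa)}.\tag{1}$$
*It takes the values $\pm\eta$ alternately at points $t_0<\dots<t_k$ of $[1,\kappa]$. Moreover, $\log\kappa<\mu(\kappa)<\log4\kappa$, and*
$$\kappa\mu'(\kappa)=\frac{\pi^2}{4(1-\kappa^{-2})\mathsf K(1/\kappa)^2}\le2\qquad\text{for }\kappa\ge\sqrt2.\tag{2}$$

See (Akhiezer, 1990; Wachspress, 2013) for $r$, Section 3 of (Beckermann & Townsend, 2017) for eq.(1), and Chapter 5 of (Anderson et al., 1997) for $\mu$. The second tool is the error formula of the alternating direction implicit method.

**Lemma 2.** *Let $B$ and $W$ have positive eigenvalues, and let $BY+YW=R$. Then $Y-r(B)Yr(W)$ has rank at most $k\operatorname{rank}R$. It is positive semidefinite if $B=W\succ0$ and $R\succeq0$.*

*Proof.* For one factor $f(z)=(z-p)/(z+p)$ we have $Y-f(B)Yf(W)=2p(B+p)^{-1}R(W+p)^{-1}$. The matrix $f(B)Yf(W)$ solves the same equation with right-hand side $f(B)Rf(W)$. The claims follow by induction. □

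## 3 Problem Setup

For invertible $A$, the penalty $\frac\rho2\|A\Theta\|_F^2$ depends only on $(\rho A^\top A)^{1/2}$. We may therefore take $\rho=1$ and $A\succ0$. The *weighted Riccati problem* is
$$\max_{\Theta\succ0}\ F(\Theta)=\log\det\Theta-\langle S,\Theta\rangle-\tfrac12\|A\Theta\|_F^2.\tag{3}$$
Multiplying $A$ and $S$ by the same scalar only rescales the solution. We thus assume $I\preceq A\preceq\kappa I$ with $\kappa\ge2$, and we put $\Lambda=T\log(e\kappa)$.

The objective is strictly concave, and it tends to $-\infty$ at the boundary and at infinity. Its unique maximizer $\Omega$, with inverse $W=\Omega^{-1}$, is characterized by
$$2W-2S=A^2\Omega+\Omega A^2.\tag{4}$$
For $S=0$ the solution is $A^{-1}$. We measure the effect of the data by
$$\Delta=A^{-1}-\Omega,\qquad E=A^{1/2}\Delta A^{1/2},\qquad H=\Omega^{1/2}(W-A)\Omega^{1/2}.$$
With $P=\Omega^{1/2}A^{1/2}$ we have $E=I-P^\top P$ and $H=I-PP^\top$. Hence $E$ and $H$ have the same eigenvalues.

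**Definition 3.** *An $\varepsilon$-approximation is a matrix $\widetilde\Omega$ with $(1-\varepsilon)\Omega\preceq\widetilde\Omega\preceq(1+\varepsilon)\Omega$. A symmetric matrix is $d$-sparse if each row has at most $d-1$ non-zero off-diagonal entries.*

*Let $R_d(T,\kappa,\varepsilon)$ be the least $s$ with the following property. For every $N$, every diagonal $A$ with $I\preceq A\preceq\kappa I$, and every $X$, there is an $\varepsilon$-approximation $M+L$ with $M$ $d$-sparse and $\operatorname{rank}L\le s$.*

Both the support and the entries of $M$ may depend on the data. The case $d=1$ is the diagonal plus low-rank form.

## 4 Rank Bounds and Linear-Time Algorithms

We first describe the exact solution. We then prove the matching bounds in Theorems 9 and 13, and finally turn to computation.

### 4.1 Exact Rank of the Solution

Our starting point is that the nonlinear eq.(4) becomes a Lyapunov equation when $W$ is regarded as known.

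**Lemma 4.** *The matrix $K=I-\Omega A^2\Omega$ satisfies*
$$WK+KW=2S,\qquad A^2=W(I-K)W,\qquad 0\preceq K\prec I.\tag{5}$$
*Consequently $\|A\Omega\|_2\le1$, $A\preceq W\preceq S+\kappa I$ and $0\preceq E\prec I$. Conversely, if $W,A\succ0$ and $K$ satisfy eq.(5), then $W^{-1}$ solves eq.(3).*

*Proof.* Given the second equation, which is the definition of $K$, the first is equivalent to eq.(4). It gives $K=2\int_0^\infty e^{-tW}Se^{-tW}dt\succeq0$. Thus $\|A\Omega\|_2\le1$ and $A^2\preceq W^2$. The square root is operator monotone, so $A\preceq W$ and $E\succeq0$. Finally, eq.(4) gives $\|W-S\|_2\le\|A\|_2\|A\Omega\|_2\le\kappa$. □

**Theorem 5.** *Let $\Pi_1,\dots,\Pi_m$ be the orthogonal projections onto the eigenspaces of $A$. Then $\Delta\succeq0$, and its range is the Krylov space $\mathcal K$ spanned by the columns of $X,AX,A^2X,\dots$. In particular,*
$$\operatorname{rank}(A^{-1}-\Omega)=\sum_{j=1}^m\operatorname{rank}(\Pi_jX).$$

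*Proof.* Solve the problem restricted to $\mathcal K$, and extend the solution by $A^{-1}$ on $\mathcal K^\perp$. The result satisfies eq.(4). Hence the range of $\Delta$ lies in $\mathcal K$.

For the converse, we follow the usual argument for controllability Gramians. If $Ku=0$, then eq.(5) gives $u^\top Su=0$, so $Su=0$ and $KWu=0$. Thus $\ker K$ lies in $\ker S$ and is $W$-invariant. On this subspace $A^2=W^2$, so it is also $A$-invariant. Therefore $\ker K\subseteq\mathcal K^\perp$.

Now suppose $Wv=Av$. Then $(Wv)^\top K(Wv)=\|Wv\|^2-\|Av\|^2=0$. So $Wv$, and hence $v$, lies in $\ker K$. It follows that $\Delta=\Omega(W-A)A^{-1}$ has rank at least $\dim\mathcal K$. Finally, $\mathcal K$ is the direct sum of the ranges of the $\Pi_jX$. □

**Remark 6.** *If the eigenvalues of $A$ have multiplicities $n_j$, the rank is $\sum_j\min(n_j,T)$ for almost every $X$. So for $N>T$, the rank is at most $T$ for all datasets only when $A$ is a multiple of the identity. If the eigenvalues are distinct, one generic sample gives rank $N$.*

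### 4.2 Bounds for the Eigenvalues

Although $W-A$ can have full rank, it moves the eigenvalues no further than an update of rank $T$ could.

**Theorem 7.** *Let $a_1\le\dots\le a_N$ and $w_1\le\dots\le w_N$ be the eigenvalues of $A$ and $W$. Then $a_j\le w_j\le a_{j+T}$ for $j\le N-T$. Furthermore,*
$$\operatorname{tr}E\le\Lambda,\qquad\operatorname{tr}K\le2\Lambda.$$

*Proof.* The inequality $a_j\le w_j$ follows from $A\preceq W$. The span of the first $j+T$ eigenvectors of $A$ meets $\ker S$ in dimension at least $j$. For $v$ in this intersection, eq.(4) gives
$$v^\top Wv=(Av)^\top A\Omega v\le a_{j+T}\|v\|^2 .$$
Hence $w_j\le a_{j+T}$.

The bound on $\operatorname{tr}E=\operatorname{tr}H$ is trivial if $N\le T$. Otherwise, let the columns of $U$ be the first $N-T$ orthonormal eigenvectors of $W$. By Cauchy interlacing,
$$\det(I-U^\top HU)=\frac{\det(U^\top AU)}{\prod_{j\le N-T}w_j}\ge\prod_{j\le N-T}\frac{a_j}{a_{j+T}}\ge\kappa^{-T}.$$
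Since $x\le-\log(1-x)$, we get $\operatorname{tr}(U^\top HU)\le T\log\kappa$. The remaining $T$ directions contribute at most $T$.

The last claim follows from $0\le\|I-A\Omega\|_F^2=2\operatorname{tr}E-\operatorname{tr}K$. □

### 4.3 Lower Bound for Sparse plus Low-Rank Models

First, we show that a sparse term cannot remove directions that are spread over many variables.

**Lemma 8.** *Let $A$ be diagonal, let $\mathcal V$ be a subspace of dimension $n$, and put $q=n+\Lambda/\varepsilon$. Assume that every unit vector $v\in\mathcal V$ satisfies*
$$v^\top Ev\ge4\varepsilon\sqrt d,\qquad\max_i|v_i|<\frac{\varepsilon}{2\sqrt{dq}}.$$
*Then every $\varepsilon$-approximation $M+L$ with $M$ $d$-sparse has $\operatorname{rank}L\ge n$.*

*Proof.* Suppose $\operatorname{rank}L<n$. Put $M'=I-A^{1/2}MA^{1/2}$, which is $d$-sparse, and $L'=-A^{1/2}LA^{1/2}$. Since $A^{1/2}\Omega A^{1/2}\preceq I$, we have $\|E-M'-L'\|_2\le\varepsilon$. By Theorem 7, at most $\Lambda/\varepsilon$ eigenvalues of $E$ exceed $\varepsilon$. Hence at most $q$ singular values of $M'$ exceed $2\varepsilon$.

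Call a row of $M'$ heavy if its Euclidean norm exceeds $2\varepsilon$. Rows with disjoint supports are orthogonal, so a family of heavy rows with disjoint supports has at most $q$ members. The support of a row meets those of at most $d^2$ rows, itself included. By greedy selection, there are at most $qd^2$ heavy rows.

Every other row has $\ell_1$-norm at most $2\varepsilon\sqrt d$. The principal submatrix on those rows therefore has spectral norm at most $2\varepsilon\sqrt d$.

Let $v'$ denote $v$ with its heavy coordinates set to zero. Since $\operatorname{rank}L'<n$, some unit $v\in\mathcal V$ has $L'v'=0$. Then $v'^\top Ev'\le2\varepsilon\sqrt d+\varepsilon\le3\varepsilon\sqrt d$. On the other hand, $\|v-v'\|<\varepsilon\sqrt d/2$ and $\|E\|_2\le1$, so
$$v'^\top Ev'\ge v^\top Ev-2\|v-v'\|>3\varepsilon\sqrt d.$$
This is a contradiction. □

Next, we construct the hard instance. We choose the solution first, and then recover the weights and the data from Lemma 4.

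**Theorem 9.** *Let $\varepsilon\sqrt d\le1/100$ and $u=\log\frac1{\varepsilon\sqrt d}$. For all $T\ge1$ and $\kappa\ge2$,*
$$R_d(T,\kappa,\varepsilon)\ge\frac{T\mu(\kappa)}{\pi^2}\,(u-\log u-5).$$

*Proof.* Set
$$\delta=\frac1u,\qquad\kappa'=\kappa\sqrt{1-\delta},\qquad k=\Big\lfloor\frac{\mu(\kappa')}{\pi^2}\,(u-\log 8u)\Big\rfloor .$$
Note that $\kappa'\ge\sqrt2$ and $0\le u-\log8u\le u$. Take $r,\eta,t_0,\dots,t_k$ from Fact 1 for $[1,\kappa']$. By eq.(1), $\delta\eta^2\ge8\varepsilon\sqrt d$.

*Step 1: a scaled Cauchy matrix.* Let $C_{ij}=1/(t_i+t_j)$ and $J=\operatorname{diag}((-1)^i)$. All minors of $C$ are positive by Cauchy's determinant formula. So $C\succ0$, and $C'=JC^{-1}J$ has positive entries. Lemma 2, applied with $\operatorname{diag}(t_i)$ and right-hand side $\mathbf 1\mathbf 1^\top$, gives $C\succeq\eta^2JCJ$. Conjugating by $J$ gives $JCJ\succeq\eta^2C$. Thus the Perron eigenvalue $\theta$ of $CC'$ is at most $\eta^{-2}$.

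We now use the scaling of (Bauer, 1963). Let $x>0$ be the Perron vector, and put $y=C'x$ and $Y=\operatorname{diag}(\sqrt{y_i/x_i})$. The positive vector $(\sqrt{x_iy_i})_i$ is an eigenvector of $YCY$ with eigenvalue $\theta$, and of $Y^{-1}C'Y^{-1}$ with eigenvalue $1$. Both matrices are symmetric with positive entries, so these eigenvalues are their norms. The second matrix is $J(YCY)^{-1}J$. Hence $I\preceq YCY\preceq\theta I$.

*Step 2: one sample.* Define
$$W=\frac{\operatorname{diag}(t_i)}{\sqrt{1-\delta}},\qquad K=\frac\delta\theta\,YCY,\qquad S=\frac{WK+KW}2,\qquad A=\big(W(I-K)W\big)^{1/2}.$$
The matrix $S$ is a positive multiple of $Y\mathbf 1\mathbf 1^\top Y$, so it comes from one sample. By Lemma 4, $\Omega=W^{-1}$ solves eq.(3). Since $\delta\eta^2I\preceq K\preceq\delta I$, operator monotonicity gives
$$\sqrt{1-\delta}\,W\preceq A\preceq\sqrt{1-\delta\eta^2}\,W.$$
Therefore $I\preceq A\preceq\kappa I$ and $H\succeq\frac12\delta\eta^2I$. So all $k+1$ eigenvalues of $E$ are at least $4\varepsilon\sqrt d$. After an orthogonal change of basis, we may assume that $A$ is diagonal.

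*Step 3: replication.* Let $\Pi=\mathbf 1\mathbf 1^\top/m\in\mathbb R^{m\times m}$. Consider the weights $I_T\otimes A\otimes I_m$ and the sample covariance $I_T\otimes S\otimes\Pi$, which has rank $T$. By eq.(4), the solution is
$$I_T\otimes\big(\Omega\otimes\Pi+A^{-1}\otimes(I-\Pi)\big),$$
so $E$ is replaced by $I_T\otimes E\otimes\Pi$. The range of this matrix has dimension $T(k+1)$, and its unit vectors have entries of modulus at most $m^{-1/2}$. For large $m$, Lemma 8 gives $R_d\ge T(k+1)$.

Finally, eq.(2) gives $\mu(\kappa')\ge\mu(\kappa)+\log(1-\delta)\ge\mu(\kappa)-2/u$. Thus $\pi^2(k+1)\ge\mu(\kappa)(u-\log8u)-2$. The claim follows because $\mu(\kappa)>\log2$ and $\log8+2/\log2<5$. □

**Remark 10.** *The same lower bound holds for approximation within Kullback-Leibler divergence $\varepsilon^2/8$. The divergence from $\mathcal N(0,W)$ to $\mathcal N(0,\widetilde\Omega^{-1})$ is $\frac12\sum(\lambda-1-\log\lambda)$, summed over the eigenvalues of $W\widetilde\Omega$. It exceeds $\varepsilon^2/8$ as soon as one of them has $|\lambda-1|>\varepsilon$.*

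### 4.4 A Matching Upper Bound

We now show that the leading constant in Theorem 9 is optimal. Let $r$ and $\eta$ be as in Fact 1 for $[1,\kappa]$, and put $\ell=\log(e/\eta)$. First, a Bernstein-type argument shows that $r$ stays small near the interval.

**Lemma 11.** *If $\zeta\in\mathbb C$ is within distance $1/(8\ell^2)$ of $[0,\log\kappa]$, then $|r(e^\zeta)|\le e\eta$.*

*Proof.* Let $[c-\frac14,c+\frac14]\subseteq[0,\log\kappa]$, and substitute $\zeta=c+(z+1/z)/8$. On $|z|=1$ we have $|r(e^\zeta)|\le\eta$. On $1\le|z|\le e$ we have $\operatorname{Re}e^\zeta>0$, so $|r(e^\zeta)|\le1$. By the three circles theorem, $|r(e^\zeta)|\le\eta^{1-1/\ell}\le e\eta$ for $1\le|z|\le e^{1/\ell}$.

The image of this annulus is a filled ellipse with foci $c\pm\frac14$. It contains all points within $(\cosh(1/\ell)-1)/4\ge1/(8\ell^2)$ of the segment. Such segments cover $[0,\log\kappa]$ because $\log\kappa>\frac12$. □

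Write $Y\lesssim x$ if $Y$ is the sum of a matrix of spectral norm $O(x)$ and a matrix of rank $O(\Lambda)$. Such bounds can be added and multiplied a fixed number of times. Define
$$\Gamma=\frac1{2\pi i}\oint r(z)(z-A)^{-1}(z-W)^{-1}dz,$$
where the contour lies in the right half-plane and encloses both spectra. The next lemma removes all dependence on the size of the data.

**Lemma 12.** *Let $\widetilde K=\Omega^{1/2}KW^{1/2}$ and $\widetilde\Gamma=A^{1/2}\Gamma W^{1/2}$. Then*
$$r(W)\lesssim\eta,\qquad P^{-1}\lesssim1,\qquad\widetilde K\lesssim1,\qquad\widetilde\Gamma\lesssim\eta\ell^2.$$

*Proof.* Let $Q$ be the spectral projection of $W$ for $[1,\kappa]$. By Theorem 7, $I-Q$ has rank at most $T$, which gives the first claim. At most $2\Lambda$ eigenvalues of $E=I-P^\top P$ exceed $\frac12$, which gives the second.

For the third, work in an eigenbasis of $W$ and discard the at most $T$ indices with $w_i>\kappa$. Put $g(i)=\lfloor\log_2w_i\rfloor$. We have $\widetilde K_{ij}=K_{ij}\sqrt{w_j/w_i}$, so $|\widetilde K_{ij}|\le\sqrt2|K_{ij}|$ when $g(j)\le g(i)$. When $g(j)>g(i)$, we use eq.(5) to write
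$$\widetilde K_{ij}=\frac{2S_{ij}}{\sqrt{w_iw_j}}-K_{ij}\sqrt{w_i/w_j}.$$
Collect the first terms into one matrix, with zeros elsewhere. Its rows with a given value of $g(i)$ have rank at most $T$, so its rank is $O(\Lambda)$. What remains has squared Frobenius norm at most $2\|K\|_F^2\le2\operatorname{tr}K\le4\Lambda$. It therefore has at most $4\Lambda$ singular values above $1$.

For the last claim it suffices to bound $\widetilde\Gamma Q$. Put $\delta=1/(8\ell^2)$, and integrate over $z=e^\zeta$, with $\zeta$ on the boundary of the $\delta$-neighborhood of $[0,\log\kappa]$. By Lemma 11, the Cauchy-Schwarz inequality and the spectral theorem,
$$\|\widetilde\Gamma Q\|_2\le\frac{e\eta}{2\pi}\max_{a\in[1,\kappa]}\oint\frac{a\,|dz|}{|z-a|^2}.$$
For $a=e^t$, the integral equals
$$\oint\frac{|d\zeta|}{|2\sinh\frac{\zeta-t}2|^2}\le2\oint\frac{|d\zeta|}{|\zeta-t|^2}\le\frac{8\pi}\delta.$$
Hence $\|\widetilde\Gamma Q\|_2\le32e\eta\ell^2$. □

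**Theorem 13.** *Let $\varepsilon\le1/100$ and $u=\log(1/\varepsilon)$. For every dataset and every $A$ with $I\preceq A\preceq\kappa I$, diagonal or not, there is an $\varepsilon$-approximation $A^{-1}-L$ with $L\succeq0$ and*
$$\operatorname{rank}L\le\frac{T\mu(\kappa)}{\pi^2}\,\big(u+2\log u+O(1)\big).$$

*Proof.* Let $D=W-A$ and $G=W^2-A^2=WKW$. We have $AD+DW=G$, and eq.(5) gives $WG+GW=2WSW$. We stack these into a single equation whose right-hand side has rank at most $T$:
$$B\begin{bmatrix}D\\G\end{bmatrix}+\begin{bmatrix}D\\G\end{bmatrix}W=\begin{bmatrix}0\\2WSW\end{bmatrix},\qquad B=\begin{bmatrix}A&-I\\0&W\end{bmatrix}.$$
By Cauchy's formula, the top block row of $r(B)$ is $[\,r(A),\ -\Gamma\,]$. By Lemma 2, $D$ differs from $(r(A)D-\Gamma G)\,r(W)$ by rank at most $kT$.

Since $r(B)$ commutes with $B$, we have $\Gamma W=A\Gamma-r(A)+r(W)$. Hence
$$r(A)D-\Gamma G=r(A)(D+KW)-A\Gamma KW-r(W)KW.$$
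Now multiply on both sides by $\Omega^{1/2}$. We find that $H$ differs by rank at most $kT$ from
$$\Big(P\,r(A)P^{-1}(H+\widetilde K)-P\,\widetilde\Gamma\widetilde K-r(W)\widetilde K\Big)\,r(W).$$
Here $\|P\|_2\le1$, $\|H\|_2\le1$ and $\|r(A)\|_2\le\eta$. By Lemma 12, the displayed matrix is $\lesssim\eta^2\ell^2$. So all but $kT+O(\Lambda)$ eigenvalues of $E$ are $O(\eta^2\ell^2)$.

Take $k=\lceil\mu(\kappa)(u+2\log u+c)/\pi^2\rceil$ for a large absolute constant $c$. Then eq.(1) gives $\eta^2\le4e^{-c}\varepsilon/u^2$. Since $\eta^2\ell^2$ is increasing in $\eta\in(0,1]$, those eigenvalues are at most $\varepsilon/2$.

Let $E'$ be $E$ with those eigenvalues set to zero, and let $L=A^{-1/2}E'A^{-1/2}$. Then
$$\Omega\preceq A^{-1}-L\preceq(1-\varepsilon/2)^{-1}\Omega\preceq(1+\varepsilon)\Omega.$$
The rank bound follows from $\Lambda=O(T\mu(\kappa))$. □

Theorems 9 and 13 together give the main result.

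**Corollary 14.** *As $\varepsilon\to0$ with $d=\varepsilon^{-o(1)}$, uniformly in $T\ge1$ and $\kappa\ge2$,*
$$R_d(T,\kappa,\varepsilon)=(1+o(1))\,\frac{\mu(\kappa)}{\pi^2}\,T\log\frac1\varepsilon.$$

### 4.5 Solving the Problem in Linear Time

Rank $T$ is lost under weighting, but linear time and space are not. We count exact arithmetic operations.

**Theorem 15.** *Let $A$ be diagonal and $\varepsilon\le1$. Put $b=\kappa+\|S\|_F$ and $p=\lceil\log_2(24b^3/\varepsilon)\rceil$. An $\varepsilon$-approximation $A^{-1}-VYV^\top$ can be computed in time $O(NT^2p)+\operatorname{poly}(T,p)$ and space $O(NT)+\operatorname{poly}(T,p)$. The matrix $V$ has $O(p\Lambda)$ columns and is stored implicitly.*

*Proof.* Let $\Pi_g$ project onto the coordinates with $2^g\le A_{ii}<2^{g+1}$. Let $V$ be an orthonormal basis for the span of the columns of all $\Pi_gA^jX$ with $0\le j<p$. It has $n=O(p\Lambda)$ columns, and $\log\kappa=O(p)$.

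We first show that this space nearly contains the rows of $\Delta$. Since $W\Delta A=W-A$, eq.(4) gives $A^2\Delta+\Delta A^2+2W\Delta A=2S$. Hence the $i$-th column of $\Delta$ is $\Phi(A_{ii})Se_i$, where
$$\Phi(z)=2(A^2+2zW+z^2)^{-1}.$$
For $\operatorname{Re}z>0$, the Hermitian part of $A^2/z+2W+z$ is at least $2I$. So $\Phi$ is analytic there, with $\|\Phi(z)\|_2\le1/|z|$. In particular $\|\Phi\|_2\le2$ on the disc with center $3\cdot2^{g-1}$ and radius $2^g$.

The Taylor polynomial of degree $p-1$ at this center therefore has error at most $2^{2-p}$ on $[2^g,2^{g+1}]$. Replacing $\Phi$ by these polynomials gives a matrix whose rows lie in the range of $V$. Thus $\|\Delta(I-VV^\top)\|_F\le2^{2-p}b$. By symmetry, $Y_0=V^\top\Delta V$ satisfies
$$\|\Delta-VY_0V^\top\|_F\le\tau:=2^{3-p}b\le\varepsilon/(3b^2).$$

The algorithm maximizes $F(A^{-1}-VYV^\top)$ over symmetric $Y\prec(V^\top AV)^{-1}$. Up to a constant, this objective is
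$$\log\det(I-YV^\top AV)+\langle V^\top(S+A)V,Y\rangle-\tfrac12\operatorname{tr}(YV^\top A^2VY).$$
Its coefficients, and the coordinates of $V$ in the spanning set, are determined by the matrices $X^\top\Pi_gA^jX$ for $j\le2p$. Computing these takes $O(NT^2p)$ time.

By Lemma 4, $\Omega\succeq I/b$. So the Hessian of $F$ has norm at most $4b^2+\kappa^2\le5b^2$ within Frobenius distance $1/(2b)$ of $\Omega$. Every $Y$ within $\tau/3$ of $Y_0$ is therefore feasible and has objective at least $F(\Omega)-\frac92b^2\tau^2$. Since $\|Y_0\|_F\le\sqrt n$, the ellipsoid method (Grötschel et al., 1988) reaches this value in $\operatorname{poly}(n,p)$ operations.

Finally, $F$ is $1$-strongly concave. The output thus satisfies $\|\widetilde\Omega-\Omega\|_F\le3b\tau\le\varepsilon/b$, and it is an $\varepsilon$-approximation. □

### 4.6 Entrywise Weights

One further generalization makes the required rank exponentially larger.

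**Theorem 16.** *Replace the penalty in eq.(3) by $\frac12\|\Theta\|_\beta^2=\frac12\sum_{ij}\beta_{ij}\Theta_{ij}^2$, with symmetric weights $\beta_{ij}\in[\frac12,5]$. For $\varepsilon\le1/100$, the worst-case rank needed by a diagonal plus low-rank $\varepsilon$-approximation is of order $T/\varepsilon^2$.*

*Proof.* For the upper bound, let $W_0=\operatorname{diag}(\sqrt{\beta_{ii}})$. Up to a constant, the objective is
$$\log\det\Theta-\langle S+W_0,\Theta\rangle-\tfrac12\|\Theta-W_0^{-1}\|_\beta^2 .$$
The sum of the first two terms is maximized at $(S+W_0)^{-1}$. Hence
$$\|\Omega-W_0^{-1}\|_\beta^2\le\|(S+W_0)^{-1}-W_0^{-1}\|_\beta^2=O(T),$$
because the last difference has bounded norm and rank at most $T$. So $I-W_0^{1/2}\Omega W_0^{1/2}$ has $O(T/\varepsilon^2)$ eigenvalues of modulus above $\varepsilon/2$. We truncate the others as in Theorem 13.

For the lower bound, let $n$ be the largest power of two below $1/(900\varepsilon^2)$. Let $U$ be an $n\times n$ Hadamard matrix and $N=2n$. Set
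$$\Delta=\frac1{12N}\left(2\cdot\mathbf 1\mathbf 1^\top+\begin{bmatrix}0&U\\U^\top&0\end{bmatrix}\right),\qquad\Omega=I-\Delta,\qquad S=\frac{\mathbf 1\mathbf 1^\top}{2N}.$$
The entries of $N\Delta$ lie in $[\frac1{12},\frac14]$. By the Neumann series, those of $N(\Omega^{-1}-I)$ lie in $[\frac1{12},\frac13]$. Therefore $\beta_{ij}=(\Omega^{-1}-S)_{ij}/\Omega_{ij}$ lies in $[\frac23,5]$ for all $i,j$. With these weights, $\Omega$ satisfies the optimality condition $\Omega^{-1}-S=\beta\circ\Omega$.

The off-diagonal block of $\Omega$ has at least $n-1$ singular values of size at least $1/(24\sqrt n)>\frac54\varepsilon\ge\varepsilon\|\Omega\|_2$. Take the direct sum of $T$ copies, with weight $1$ between copies. Its solution has a submatrix that avoids the diagonal and has $T(n-1)$ such singular values. The low-rank term of any $\varepsilon$-approximation must have at least this rank. □

## 5 Results for Random Data

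The instance in Theorem 9 depends on $\varepsilon$. For fixed $\kappa$, geometrically spaced weights and white noise already force the same leading term.

**Theorem 17.** *Fix $T$, $d$, $\kappa\ge2$, $\sigma>0$ and $\varepsilon\le1/(100\sqrt d)$, and put $u=\log\frac1{\varepsilon\sqrt d}$. Let $A=\operatorname{diag}(a_i)$ with $a_i=\kappa^{i/N}$, and let $X$ have independent $\mathcal N(0,\sigma^2)$ entries. With probability tending to one as $N\to\infty$, every $\varepsilon$-approximation $M+L$ with $M$ $d$-sparse has*
$$\operatorname{rank}L\ge\frac{T\mu(\kappa)}{\pi^2}\,(u-2\log u-c_\kappa),$$
*where $c_\kappa$ depends only on $\kappa$.*

*Proof.* All limits are in probability.

*Step 1: an explicit lower bound on $E$.* Let $\Pi$ project orthogonally onto the range of $A^{-1}X$. By eq.(5) and Theorem 7,
$$\|\Omega X\|_F^2\le T\operatorname{tr}(\Omega S)=T\operatorname{tr}K\le2T\Lambda.$$
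Since $X^\top X/N\to\sigma^2I$, we get $\|\Omega A\Pi\|_2\le\kappa\|\Omega X\|_2/\sigma_{\min}(X)\to0$. Together with $\|\Omega A\|_2\le1$, this gives
$$A\Delta+\Delta A=I-A\Omega^2A+A\Delta^2A\succeq\Pi-o(1)I.$$
The projection $\Pi$ does not depend on the scale of $X$, so from here on we take $\sigma=1$. Note that $\Pi\succeq A^{-1}XX^\top A^{-1}/\|X\|_2^2$.

The matrix $E$ is the entrywise product of $A\Delta+\Delta A$ with the positive semidefinite matrix $\big(\sqrt{a_ia_l}/(a_i+a_l)\big)_{il}$. Let $x_i$ denote the rows of $X$. By the Schur product theorem,
$$E\succeq B-o(1)I,\qquad B_{il}=\frac{\langle x_i,x_l\rangle}{\|X\|_2^2\sqrt{a_ia_l}\,(a_i+a_l)}.\tag{6}$$

*Step 2: an averaged Cauchy matrix.* Fix $k$, and take $r,\eta,\ell$ as in Section 4.4. By Lemma 11 and Cauchy's estimate, the derivative of $r(e^t)$ on $[0,\log\kappa]$ is at most $8e\eta\ell^2$ in modulus. So the points $\log t_j$ lie in intervals $I_0<\dots<I_k$ in $[0,\log\kappa]$, of length $h=1/(16e\ell^2)$, on which $|r(e^t)|\ge\eta/2$ with alternating signs.

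Let $\nu_j$ be the law of $e^t$ for $t$ uniform on $I_j$, and put $\bar C_{jj'}=\iint d\nu_j(a)\,d\nu_{j'}(a')/(a+a')$. Each minor of $\bar C$ is an average of positive Cauchy minors. Hence $\bar C\succ0$, and $J\bar C^{-1}J$ has positive entries for $J=\operatorname{diag}((-1)^j)$. By Perron's theorem, a unit eigenvector $y$ for $\lambda_{\min}(\bar C)$ alternates in sign.

Put $\nu=\sum_jy_j\nu_j$, so that $r\,d\nu$ has constant sign. By Lemma 2, the kernel $(1-r(a)r(a'))/(a+a')$ is positive semidefinite. Thus
$$\lambda_{\min}(\bar C)\ge\iint\frac{r(a)r(a')}{a+a'}\,d\nu(a)\,d\nu(a')\ge\frac{\eta^2}{8\kappa}.$$

*Step 3: test vectors.* Let $n_j\sim hN/\log\kappa$ count the indices with $\log a_i\in I_j$. Given $c=(c_0,\dots,c_k)$ with $c_j\in\mathbb R^T$, set $v_i=\sqrt{a_i}\langle x_i,c_j\rangle/n_j$ if $\log a_i\in I_j$, and $v_i=0$ otherwise. By Chebyshev's inequality,
$$\frac1{n_jn_{j'}}\sum_{\log a_i\in I_j}\ \sum_{\log a_l\in I_{j'}}\frac{x_ix_i^\top x_lx_l^\top}{a_i+a_l}\ \longrightarrow\ \bar C_{jj'}I.$$
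The average of $x_ix_i^\top$ over each interval also tends to $I$. So, uniformly over unit vectors $c$,
$$Nv^\top Bv\ge\frac{\eta^2}{8\kappa}-o(1),\qquad\frac{\log\kappa}h-o(1)\le N\|v\|^2\le\frac{\kappa\log\kappa}h+o(1).$$
These vectors form a subspace of dimension $T(k+1)$. Its unit vectors have entries tending uniformly to zero, because $\max_i\|x_i\|=o(\sqrt N)$. By eq.(6), they satisfy $v^\top Ev\ge\eta^2h/(9\kappa^2\log\kappa)$ with probability tending to one.

Choose $k=\lfloor\mu(\kappa)(u-2\log u-c_\kappa)/\pi^2\rfloor$; if this is negative, there is nothing to prove. By eq.(1), $\eta^2\ge e^{c_\kappa}u^2\varepsilon\sqrt d$, and hence $\ell\le u$. For large $c_\kappa$, the bound above is at least $4\varepsilon\sqrt d$. Lemma 8 completes the proof. □

## 6 Concluding Remarks

Among the penalties $\|A\Omega\|_F^2$ with $A$ invertible, only the original Riccati penalty always gives a correction of rank $T$. Weights of condition number $\kappa$ cost $\mu(\kappa)/\pi^2$ further dimensions per sample for each factor $e$ of accuracy, and a bounded-degree sparse term does not change this rate.

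Three questions remain. The coefficient of $\log\log(1/\varepsilon)$ is $-1$ in our lower bound and $2$ in our upper bound. For $d$ polynomial in $1/\varepsilon$, we do not know whether the saving of $\frac12\log d$ allowed by Theorem 9 can be achieved. Finally, Theorem 15 assumes exact arithmetic, and a numerically stable version would be needed in practice.
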